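\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bsa}{{\boldsymbol{a}}}
\newcommand{\bsk}{{\boldsymbol{k}}}
\newcommand{\bsl}{{\boldsymbol{l}}}
\newcommand{\bsm}{{\boldsymbol{m}}}
\newcommand{\bsv}{{\boldsymbol{v}}}
\newcommand{\bsw}{{\boldsymbol{w}}}
\newcommand{\bsx}{{\boldsymbol{x}}}
\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\bsz}{{\boldsymbol{z}}}
\newcommand{\rd}{{\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Lower Error Bounds of quasi-Monte Carlo Importance Sampling with Halton, Sobol' and digital Point Sets}
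\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-Monte Carlo importance sampling converges almost like $1/n$ when the unnormalized density on $[0,1]^d$ has a mixed derivative of order $d$. We prove that the standard point sets need a smoothness proportional to $d$ even to match Monte Carlo. For uniform distributions on half-spaces, where random points have worst-case error $O(n^{-1/2})$, the Halton sequence has error $n^{-\Theta(1/d)}$, the Sobol' sequence has error at least $n^{-1/3-o(1)}$ from dimension three on, and the best binary digital net has error $n^{-\Theta(1/\log d)}$. The same statements hold for the half-space discrepancy.
\end{abstract}

{\bf Classification. Primary: 11K38, 65C05; Secondary: 62F15.}

\section{Introduction}

Posterior distributions in Bayesian inference and Gibbs measures in physics are usually available only through an unnormalized density. Let $u\colon[0,1]^d\to[0,\infty)$, $d\ge2$, be such a density and let $\pi_u$ be the probability measure proportional to it. The task is to compute
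\[
S(f,u):=\int_{[0,1]^d} f\,\rd\pi_u=\frac{\int_{[0,1]^d} f(\bsx)u(\bsx)\,\rd\bsx}{\int_{[0,1]^d}u(\bsx)\,\rd\bsx}
\]
from function values of $f$ and $u$. The basic method is the following.

\begin{algo} Importance sampling with a point set:
\begin{enumerate}
\item Choose $P_n=\{\bsx_0,\dots,\bsx_{n-1}\}\subset[0,1)^d$.
\item With the weights $w^u_\nu:=u(\bsx_\nu)/\sum_{\mu}u(\bsx_\mu)$ return
$Q_n(f,u):=\sum_{\nu}w^u_\nu f(\bsx_\nu)$.
\end{enumerate}
\end{algo}

Dick, Rudolf and Zhu \cite{DRZ} bound the error of this method by the weighted star-discrepancy
\[
D_{\pi_u}(\bsw^u,P_n):=\sup_{\bsz\in[0,1]^d}\Big|\sum_\nu w^u_\nu\mathbf 1_{[0,\bsz)}(\bsx_\nu)-\pi_u([0,\bsz))\Big| .
\]
They prove that it is at most $4\|u\|_D\,D_{\lambda_d}(P_n)/\int u$. Here $D_{\lambda_d}(P_n)$ is the classical star-discrepancy, that is, the case $u\equiv1$, and the norm $\|u\|_D$ involves the derivative $\partial_1\cdots\partial_du$. They test the method with Halton and Sobol' points on the Dirichlet density, which contains the factor $(1-x_1-\dots-x_d)_+^{\alpha-1}$. To make $\|u\|_D$ finite they assume $\alpha\ge d$.

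Monte Carlo needs no such assumption, and a well-known heuristic \cite{MC} suggests that quasi-Monte Carlo does not either: it predicts the rate $n^{-1/2-1/(2d)}$ even across a jump. So one may ask whether a condition like $\alpha\ge d$ is only an artifact of the proof, at least for the point sets which are actually used. We show that it is not.

Let $\alpha\in\{1,\dots,d\}$, put $t_+^0:=\mathbf 1_{t>0}$, and let $\mathcal U_\alpha$ consist of the densities
\begin{equation}\label{eq:class}
u_{\bsa,b}(\bsx):=\Big(b-\sum_{i=1}^d a_i\big(x_i-\tfrac12\big)\Big)_+^{\alpha-1},\qquad \|\bsa\|_1=1,\quad 0\le b\le1 .
\end{equation}
They are log-concave and each is positive on at least half of the cube. The class $\mathcal U_1$ describes uniform distributions under one linear constraint. With $f_i(\bsx):=x_i$ define
\[
\err_\alpha(P_n):=\sup_{u\in\mathcal U_\alpha}\max_{1\le i\le d}|S(f_i,u)-Q_n(f_i,u)|,
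\qquad
D_\alpha(P_n):=\sup_{u\in\mathcal U_\alpha}D_{\pi_u}(\bsw^u,P_n).
\]
Both are set to $1$ if some $u\in\mathcal U_\alpha$ vanishes on $P_n$. Thus $\err_\alpha$ is the worst-case error for the mean of $\pi_u$, and $\err_\alpha\le D_\alpha$. For i.i.d.\ uniform points the expectation of $D_\alpha(P_n)$ is $O(n^{-1/2})$.

Our main results are stated in Theorems~\ref{thm:halton}--\ref{thm:best}. Together with the elementary Theorem~\ref{thm:upper} they give, for fixed $d$ and $n\to\infty$,
\begin{equation}\label{eq:main}
n^{-\overline\gamma-o(1)}\le\err_\alpha(P_n)\le D_\alpha(P_n)\le n^{-\underline\gamma+o(1)}
\end{equation}
with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
point set & $\underline\gamma$ & $\overline\gamma$\\
\hline
Halton & $\alpha/d$ & $\min\{(2+\varepsilon_d)\alpha/d,\ \alpha/d+\varepsilon_d\}$\\
Sobol', $d\ge3$ & $\alpha/d$ & $\alpha/\sigma_d$\\
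Faure & $\alpha/d$ & $\alpha/d$\\
best binary digital net, $\alpha\le d/2$ & $1/(11\log_2d)$ & $3/\log_2(d/\alpha)$\\
\hline
\end{tabular}
\end{center}
Here $\varepsilon_d\to0$ and $\sigma_d\sim d/\log_2d$ as $d\to\infty$, and $\sigma_3=3$. For the three sequences the bounds hold for all large $n$, not only along a subsequence.

For $\alpha=1$ the rate is therefore strictly worse than that of random points for the Sobol' and Faure sequences if $d\ge3$, for the Halton sequence if $d\ge10$, and for \emph{every} binary digital net if $d\ge23$. To match random points, a binary digital net needs $\alpha>d/23$. To reach $n^{-1+o(1)}$, the Faure sequence needs $\alpha\ge d$ and the Halton sequence needs $\alpha\ge(1-\varepsilon_d)d$.

The cause is the group structure of these constructions. It forces a relation among the leading digits of the points which involves few digits, or only small coefficients. Such a relation yields a large exponential sum at a low frequency $\bsk$, and a density \eqref{eq:class} with $\bsa$ parallel to $\pm\bsk$ detects it. In \eqref{eq:main} this density depends on $P_n$. In Section~\ref{sec:ex} we return to the Dirichlet example and show that, in dimension three, the slow rate also occurs for fixed densities.

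\emph{Related Literature.} The upper bound of order $D_{\lambda_d}(P_n)^{1/d}$ for the discrepancy of convex sets is classical \cite{NW}. Schmidt \cite{Sch} proved that every point set has discrepancy at least $cn^{-2/(d+1)}$ for some convex set. His sets have a growing number of faces, and half-spaces behave very differently: their optimal discrepancy is of order $n^{-1/2-1/(2d)}$, see \cite{MatBook}. The closest result to ours is due to Pillichshammer and Sonnleitner \cite{PS}. They obtain the lower bound $cn^{-1/d}$ for lattice point sets, which lie on parallel hyperplanes. We are not aware of a comparable bound for Halton or Sobol' points in dimension $d\ge3$, or for general digital nets.

For a fixed discontinuous integrand, He and Wang \cite{HW} confirmed the heuristic rate for the root mean square error of scrambled nets. Randomized self-normalized importance sampling is analyzed in \cite{DH}, and \cite{Owen} is a recent survey. These results do not conflict with ours, since we consider one point set for the whole class $\mathcal U_\alpha$. Our lower bound for digital nets applies to every realization of a digital shift or of the linear scrambling of \cite{Mat98}.

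Several tools are borrowed. The passage from Walsh functions with few digits to exponential sums goes back to K\'atai, see Green \cite{Green} and Bourgain \cite{Bou}. The digit-by-digit estimate in Lemma~\ref{lem:wiener} is the method of Fouvry and Mauduit \cite{FM} and of Mauduit and Rivat \cite{MR}. Producing sparse parity checks by repeated squaring is familiar from shift registers \cite{MS}. A related self-similarity was used by Goda \cite{Goda} to find close pairs of Sobol' points.

\section{Weighted Star-discrepancy and exponential sums}

We write $[d]:=\{1,\dots,d\}$ and $\ee(t):=\exp(2\pi\mathrm it)$, and $\|t\|$ is the distance from $t$ to $\Z$. Integrals without a domain are over $[0,1]^d$. Further,
\[
A_n(g):=\frac1n\sum_\nu g(\bsx_\nu),\qquad W_n(\bsk):=\frac1n\sum_\nu\ee(\bsk\cdot\bsx_\nu),\quad\bsk\in\Z^d .
\]
Unless stated otherwise, the constants $c,C>0$ and those implied by $O(\cdot)$ depend only on $d$, $\alpha$ and the base of the construction. The symbol $o(1)$ refers to $n\to\infty$.

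\subsection{Weighted and classical discrepancy}

Let $\mathcal C$ be the family of intersections of a box $[0,\bsz)$ with an open half-space, and put $D_{\mathcal C}(P_n):=\sup_{K\in\mathcal C}|A_n(\mathbf 1_K)-\int\mathbf 1_K|$.

\begin{theorem}\label{thm:upper}
For any point set $P_n$ we have
\[
\err_\alpha(P_n)\le D_\alpha(P_n)\le C\min\big\{D_{\lambda_d}(P_n)^{\alpha/d},\,D_{\mathcal C}(P_n)\big\}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from $x_i=1-\int_0^1\mathbf 1_{x_i<z}\,\rd z$. Put
\[
\Delta(g):=\sup_{\bsz}\Big|A_n(g\mathbf 1_{[0,\bsz)})-\int g\mathbf 1_{[0,\bsz)}\Big| .
\]
The first step in the proof of \cite[Theorem~2]{DRZ} gives $D_{\pi_u}(\bsw^u,P_n)\le2\Delta(u)/\int u$. On $\mathcal U_\alpha$ we have $\int u\ge c$ and $\sup u\le C$. The sets $\{u>t\}$ are half-spaces, so that $\Delta(u)\le CD_{\mathcal C}(P_n)$.

For the other bound let $u=u_{\bsa,b}$, where we may allow $|b|\le1$, and let $s(\bsx):=\sum_ia_i(x_i-\frac12)$. By the representation \cite[(6)]{DRZ}, a smooth function $G$ is a signed mixture of indicator functions of anchored boxes with total mass
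\[
\|G\|_{H_1}=\sum_{v\subseteq[d]}\int_{[0,1]^{|v|}}\Big|\frac{\partial^{|v|}}{\partial\bsx_v}G(\bsx_v;1)\Big|\,\rd\bsx_v ,
\]
where the coordinates outside $v$ are set to $1$. Hence $\Delta(G)\le\|G\|_{H_1}D_{\lambda_d}(P_n)$. If $G=g\circ s$, the term of a set $v\neq\emptyset$ is at most $\int_{-1/2}^{1/2}|g^{(|v|)}|$, as one sees by integrating over one variable first.

Fix a smooth $\rho\colon\R\to[0,1]$ which equals $1$ near $0$ and vanishes outside $[-1,1]$. For $0<h\le1$ put
\[
G^-:=\Big(1-\rho\Big(\frac{b-s}h\Big)\Big)u,\qquad G^+:=G^-+h^{\alpha-1}\rho\Big(\frac{b-s}h\Big).
\]
Then $G^-\le u\le G^+$ and $\|G^\pm\|_{H_1}\le Ch^{\alpha-d}$. The distribution of $s$ has a density bounded by $d$, so $\int(G^+-G^-)\le2dh^\alpha$. Thus $\Delta(u)\le C(h^\alpha+h^{\alpha-d}D_{\lambda_d}(P_n))$, and we choose $h=D_{\lambda_d}(P_n)^{1/d}$.
\end{proof}

The Halton, Sobol' and Faure sequences satisfy $D_{\lambda_d}(P_n)=O((\log n)^d/n)$, see \cite{DP}. This gives $\underline\gamma=\alpha/d$ in \eqref{eq:main}. The family $\mathcal C$ has finite VC-dimension, so i.i.d.\ points satisfy $\mathbb E D_{\mathcal C}(P_n)=O(n^{-1/2})$, see \cite{VW}.

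\subsection{Integration error and exponential sums}

All our bounds from below for $\err_\alpha$ pass through the following inequality. It shows that self-normalization cannot hide a large exponential sum.

\begin{lemma}\label{lem:weyl}
For any point set $P_n$ and any $\bsk\in\Z^d\setminus\{0\}$ we have
\[
|W_n(\bsk)|\le C\,\|\bsk\|_1^\alpha\,\err_\alpha(P_n).
\]
\end{lemma}

\begin{proof}
We may assume that $\delta:=\err_\alpha(P_n)$ is below a small constant. Fix $\bsa$ with $\|\bsa\|_1=1$, let $s\in[-\frac12,\frac12]$ be as above, and define
\[
G(b):=A_n\big((b-s)_+^\alpha\big),\qquad G_0(b):=\int(b-s)_+^\alpha .
\]
For $0\le b\le1$, with left derivatives,
\[
\alpha\,\frac{G(b)}{G'(b)}=Q_n(b-s,u_{\bsa,b}),\qquad
\alpha\,\frac{G_0(b)}{G_0'(b)}=S(b-s,u_{\bsa,b})\ge c .
\]
These two numbers differ by at most $\delta$. Therefore $G'/G=G_0'/G_0+O(\delta)$ on $[0,1]$. Integration gives a number $\kappa>0$ with $\kappa G=G_0+O(\delta)$ on $[0,1]$.

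On $[\frac12,1]$ both $G$ and $G_0$ are monic polynomials of degree $\alpha$. By the equivalence of norms, all coefficients of $\kappa G-G_0$ are $O(\delta)$. The leading one gives $\kappa=1+O(\delta)$, and the others give
\begin{equation}\label{eq:moments}
A_n(s^j)-\int s^j=O(\delta),\qquad 0\le j\le\alpha .
\end{equation}
It also follows that $G'=G_0'+O(\delta)$ on $[0,1]$. Now apply the same to $-\bsa$, and use \eqref{eq:moments} together with $(b-s)_+^\alpha=(b-s)^\alpha-(-1)^\alpha(s-b)_+^\alpha$. This yields
\begin{equation}\label{eq:kinks}
A_n\big((b-s)_+^{\alpha-1}\big)-\int(b-s)_+^{\alpha-1}=O(\delta)\qquad\text{for almost all }b\in[-1,1].
\end{equation}
For smooth $\varphi$, Taylor's formula reads
\[
\varphi(s)=\sum_{j<\alpha}\frac{\varphi^{(j)}(1)}{j!}(s-1)^j+\frac{(-1)^\alpha}{(\alpha-1)!}\int_{-1}^1\varphi^{(\alpha)}(b)\,(b-s)_+^{\alpha-1}\,\rd b .
\]
By \eqref{eq:moments} and \eqref{eq:kinks} we obtain $|A_n(\varphi\circ s)-\int\varphi\circ s|\le C\delta\max_{j\le\alpha}\|\varphi^{(j)}\|_\infty$. The choice $\bsa=\bsk/\|\bsk\|_1$ and $\varphi(s)=\ee(\|\bsk\|_1s)$ proves the lemma.
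\end{proof}

\begin{remark}
For $\alpha=1$, estimate \eqref{eq:kinks} holds by definition if $\delta$ is the discrepancy of $P_n$ with respect to half-spaces. Hence every lower bound for $\err_1$ in this paper is also a lower bound for the half-space discrepancy. The upper bounds carry over as well, by the proof of Theorem~\ref{thm:upper}.
\end{remark}

\subsection{Exponential sums and digits}

Let $\xi_{i,j}$ denote the $j$th digit of the $i$th coordinate of a point. We start with base $2$.

\begin{definition}[Relation]
A finite nonempty set $R\subset[d]\times\N$ is a \emph{relation} of $P_n$ if the sum of binary digits $\sum_{(i,j)\in R}\xi_{i,j}$ has the same parity at all points of $P_n$. Its \emph{weight} is $|R|$, and its \emph{depth} is the largest $j$ which occurs in $R$.
\end{definition}

\begin{lemma}\label{lem:relation}
If $P_n$ has a relation of weight at most $w$ and depth at most $L$, then
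\[
\err_\alpha(P_n)\ge c\,w^{-3\alpha}\,2^{-\alpha L-w}.
\]
\end{lemma}

\begin{proof}
We may assume that $w$ is a large integer. Let $\omega$ be the maximum of $|W_n(\bsk)|$ over $0<\|\bsk\|_\infty\le w^32^L$. By Lemma~\ref{lem:weyl} it suffices to show $\omega\ge c2^{-w}$, and so we may assume $\omega\le w^{-3}$. Consider
\[
F(\bsx):=\prod_{(i,j)\in R}\sin(\pi2^jx_i).
\]
The factor of $(i,j)$ is zero or has the sign $(-1)^{\xi_{i,j}}$. Hence $F$ does not change sign on $P_n$. Moreover, $F$ is a linear combination of exponentials whose coefficients have total modulus $1$. The coordinates of the frequencies are signed sums of distinct numbers $2^{j-1}$, so that $0<\|\bsk\|_\infty<2^L$. Consequently
\[
\omega\ge|A_n(F)|=A_n(|F|).
\]

Let $(i,j)\in R$. By the Erd\H os--Tur\'an inequality with $w^3$ frequencies, the numbers $2^jx_{\nu,i}$ modulo $1$ have discrepancy $O(w^{-3}\log w)$. Call a point good if all factors of $F$ have modulus at least $w^{-2}$. The proportion of good points is then $1-O(1/w)$.

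The function $\ell(y):=\min\{-\log_2|\sin\pi y|,\,2\log_2w\}$ is nonnegative. Over a period its variation is $O(\log w)$ and its integral is at most $-\int_0^1\log_2\sin\pi y\,\rd y=1$. By Koksma's inequality, the mean of $\ell(2^jx_i)$ over $P_n$ is at most $1+O(w^{-2})$. Thus the mean of $-\log_2|F|$ over the good points is at most $w+O(1)$. Jensen's inequality gives $A_n(|F|)\ge c2^{-w}$.
\end{proof}

In other bases there is no sign to exploit, and we argue differently. For positive integers $N_1,\dots,N_d$ let $\Gamma:=\prod_i\{0,1/N_i,\dots,1-1/N_i\}$, and let $\widetilde\bsx\in\Gamma$ be obtained from $\bsx$ by rounding down. For $F\colon\Gamma\to\mathbb C$ write
\[
F(\bsy)=\sum_{0\le k_i<N_i}\widehat F(\bsk)\,\ee(\bsk\cdot\bsy),\qquad\|F\|_\cW:=\sum_{0\le k_i<N_i}|\widehat F(\bsk)| .
\]

\begin{lemma}\label{lem:grid}
Let $N_1,\dots,N_d\le H$ and $H\,D_{\lambda_d}(P_n)\le1/(100d)$. Assume that
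\[
|\widehat F(0)|\le\frac15\qquad\text{and}\qquad\frac1n\sum_\nu|F(\widetilde\bsx_\nu)-1|\le\frac15 .
\]
Then $\err_\alpha(P_n)\ge c\,H^{-\alpha}/\|F\|_\cW$.
\end{lemma}

\begin{proof}
Fix a smooth $1$-periodic $\rho\colon\R\to[0,1]$ which vanishes near $\Z$ and satisfies $\rho(y)=1$ for $\|y\|\ge1/(100d)$. Put $G(\bsx):=F(\widetilde\bsx)\prod_i\rho(N_ix_i)$. The set where $\rho(N_ix_i)\neq1$ is covered by $N_i+1$ intervals of total length $1/(50d)$. So the product differs from $1$ for a proportion of at most $d\,(1/(50d)+4HD_{\lambda_d}(P_n))\le0.06$ of the points. We also have $|\int G|\le|\widehat F(0)|$. Hence
\begin{equation}\label{eq:gap}
\Big|A_n(G)-\int G\Big|\ge\frac12 .
\end{equation}

For $0\le k<N$ we have
\[
\ee(k\lfloor Nx\rfloor/N)\,\rho(Nx)=\ee(kx)\,g(Nx),\qquad g(y):=\ee(-\{y\}k/N)\,\rho(y).
\]
The function $g$ is smooth and $1$-periodic, with bounds on its derivatives which are uniform in $k/N$. Therefore $\ee(\bsk\cdot\widetilde\bsx)\prod_i\rho(N_ix_i)$ has a Fourier series with frequencies $(k_i+N_il_i)_{i\in[d]}$, $\bsl\in\Z^d$, whose coefficients satisfy $\sum_\bsl|c_\bsl|(1+\|\bsl\|_1)^\alpha\le C$. By Lemma~\ref{lem:weyl} the left-hand side of \eqref{eq:gap} is at most $CH^\alpha\|F\|_\cW\,\err_\alpha(P_n)$.
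\end{proof}

The norm $\|\cdot\|_\cW$ of a tensor product is the product of the norms, so it is enough to estimate it in dimension one. For an integer $B\ge2$ let
\[
\Lambda(B):=\sup_{\theta\in\R}\ \sum_{a=0}^{B-1}\Big|\frac1B\sum_{\zeta=0}^{B-1}\ee\big(\zeta(\theta+a/B)\big)\Big| .
\]
Parseval's identity gives $\Lambda(B)\le\sqrt B$. The inner average has modulus at most $\min\{1,(2B\|\theta+a/B\|)^{-1}\}$, which gives $\Lambda(B)\le3+\log B$.

\begin{lemma}\label{lem:wiener}
Let $N=p^L$ and $F(\sum_{j\le L}\xi_jp^{-j})=\prod_{j\le L}g_j(\xi_j)$ with $|g_j|\le1$.
\begin{enumerate}
\item[(i)] If $g_j(\xi)=\ee(\beta_j\xi)$ with $\beta_j\in\R$ for all $j$, then $\|F\|_\cW\le\Lambda(p)^L$.
\item[(ii)] If $g_j\equiv1$ for all but $l$ indices $j$, then $\|F\|_\cW\le p^{l/2}(4/\varepsilon)^{l+1}N^\varepsilon$ for all $0<\varepsilon\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Group consecutive digits into blocks and regard the $h$th block as one digit $\zeta_h$ in base $B_h$. Then $F=\prod_hF_h(\zeta_h)$ and
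\[
\widehat F(k)=\prod_hF_h^*\Big(\frac k{B_1\cdots B_h}\Big),\qquad F_h^*(\theta):=\frac1{B_h}\sum_{\zeta<B_h}F_h(\zeta)\,\ee(-\theta\zeta).
\]
The $h$th factor depends only on $k$ modulo $B_1\cdots B_h$. If $k$ is fixed modulo $B_1\cdots B_{h-1}$, its argument runs through a set $\{\theta+a/B_h\colon0\le a<B_h\}$. Summing from the last block to the first we get
\[
\|F\|_\cW\le\prod_h\ \sup_\theta\sum_{a<B_h}|F_h^*(\theta+a/B_h)| .
\]
For (i) take single digits as blocks. For (ii) take the $l$ exceptional digits and the at most $l+1$ maximal runs of other digits. An exceptional digit contributes at most $\sqrt p$ by Parseval's identity. A run contributes $\Lambda(B_h)\le3+\log B_h\le(4/\varepsilon)B_h^\varepsilon$.
\end{proof}

\section{Explicit error bounds}

\subsection{The Halton sequence}

Let $p_1<\dots<p_d$ be the first $d$ primes. If $\nu=\sum_{j\ge1}\xi_{i,j}p_i^{j-1}$ is the expansion of $\nu\ge0$ in base $p_i$, the Halton point $\bsx_\nu$ has the coordinates $x_{\nu,i}=\sum_{j\ge1}\xi_{i,j}p_i^{-j}$. Put
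\[
\Sigma_d:=\sum_{i=1}^d\frac{\log\Lambda(p_i)}{\log p_i}.
\]
Each term is at most $1/2$, and $\Sigma_d/d\to0$ as $d\to\infty$.

\begin{theorem}\label{thm:halton}
Let $P_n$ be the first $n$ points of the Halton sequence. For all sufficiently large $n$ we have
\begin{align}
\err_\alpha(P_n)&\ge c\,n^{-(\alpha+\Sigma_d)/d},\label{eq:h1}\\
\err_\alpha(P_n)&\ge c\,n^{-(2+\varepsilon_d)\alpha/d},\label{eq:h2}
\end{align}
where $\varepsilon_d$ depends only on $d$ and tends to $0$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $N_i=p_i^{L_i}$. By the Chinese remainder theorem, $\nu\mapsto\widetilde\bsx_\nu$ is a bijection from the residues modulo $N_1\cdots N_d$ to $\Gamma$. Suppose that
\begin{equation}\label{eq:theta}
\theta\in(N_1\cdots N_d)^{-1}\Z,\qquad0<\|\theta\|\le\frac1{100n}.
\end{equation}
Then $\chi(\widetilde\bsx_\nu):=\ee(\theta\nu)$ defines a function on $\Gamma$ with $\widehat\chi(0)=0$, and $|\chi(\widetilde\bsx_\nu)-1|\le1/10$ for $0\le\nu<n$. We can write $\theta=\sum_i\theta_i$ with $\theta_i\in N_i^{-1}\Z$. Hence $\chi$ is a product of exponentials of the single digits $\xi_{i,j}$, $j\le L_i$.

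For \eqref{eq:h1} take $H:=p_d(100n)^{1/d}$, $L_i:=\lfloor\log H/\log p_i\rfloor$ and $\theta:=(N_1\cdots N_d)^{-1}$. Then \eqref{eq:theta} holds. Lemma~\ref{lem:wiener}(i) gives $\|\chi\|_\cW\le H^{\Sigma_d}$, and Lemma~\ref{lem:grid} with $F=\chi$ proves \eqref{eq:h1}.

In view of \eqref{eq:h1} it is enough to prove \eqref{eq:h2} for large $d$. We choose $\theta$ with small digits, so that $\chi$ differs from a single exponential only by many small phases.

{\bf Choice of $\theta$:} Put
\[
I:=\{i\colon p_i>d\},\quad U:=\big\lfloor\sqrt{d/\log d}\big\rfloor,\quad\eta:=\frac Ud,\quad\kappa:=\sum_{i\in I}\frac{\log U}{\log p_i}.
\]
By the prime number theorem, $\kappa/d\to1/2$ as $d\to\infty$. Let $H:=(101\,U^dn)^{1/\kappa}$. Let $L_i:=\lfloor\log H/\log p_i\rfloor$ for $i\in I$ and $L_i:=0$ otherwise. The number $M:=\sum_iL_i$ of digits satisfies
\begin{equation}\label{eq:M}
U^M>100n,\qquad M\log d\le d\log H .
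\end{equation}
Consider the $U^M$ sums $\sum_{i}\sum_{j\le L_i}m_{i,j}p_i^{-j}$ with integers $0\le m_{i,j}<U$. Two of them are within $1/(100n)$ of each other modulo $1$. Their difference is
\[
\theta=\sum_i\theta_i,\qquad\theta_i=\sum_{j\le L_i}m_{i,j}p_i^{-j},\qquad|m_{i,j}|<U,
\]
where not all $m_{i,j}$ vanish. Since $U<p_i$ for $i\in I$, some $p_i$ divides the reduced denominator of $\theta$. Thus \eqref{eq:theta} holds.

{\bf Comparison with an exponential:} Put $k_i:=\sum_{l\le L_i}m_{i,l}p_i^{l-1}$. Dropping the index $i$ on the right-hand sides, we have modulo $1$
\[
\theta_i\nu\equiv\sum_{j\le L}\xi_j\sum_{j\le l\le L}m_lp^{j-1-l},\qquad
k_i\widetilde x_{\nu,i}\equiv\sum_{j\le L}\xi_j\sum_{l\le j}m_lp^{l-1-j}.
\]
The terms with $l=j$ coincide. So the difference is $\sum_j\beta_{i,j}\xi_{i,j}$ with $|\beta_{i,j}|\le2U/(p_i(p_i-1))$. After centering the digits we obtain, with a constant $c_0$ of modulus $1$,
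\[
\chi(\bsy)=c_0\,\ee(\bsk\cdot\bsy)\,\ee(\Phi(\bsy)),\qquad
\Phi:=\sum_{i\in I}\sum_{j\le L_i}\beta_{i,j}\Big(\xi_{i,j}-\frac{p_i-1}2\Big).
\]
Each of the $M$ terms of $\Phi$ has modulus at most $\eta$.

{\bf Truncation of $\ee(\Phi)$:} Let $w$ be the least even integer with $w\ge10^5\eta^2M$. Under the uniform distribution on $\Gamma$ the terms of $\Phi$ are independent and centered. By Khintchine's inequality, every partial sum has $L_w$-norm at most $\eta\sqrt{wM}$.

On $P_n$ the terms are not independent. Split $I$ into three groups $J$ of at most $d/3+1<\kappa$ elements. For large $n$ each group has $\prod_{i\in J}N_i\le n$. Hence every residue modulo $\prod_{i\in J}N_i$ occurs among $0,\dots,n-1$ with at most twice its uniform frequency. By Minkowski's inequality, the $L_w$-norm of $\Phi$ under the empirical distribution of the $\widetilde\bsx_\nu$ is at most $6\eta\sqrt{wM}$.

Let $T(t):=\sum_{l<w}(2\pi\mathrm it)^l/l!$ and $F(\bsy):=c_0\,\ee(\bsk\cdot\bsy)\,T(\Phi(\bsy))$. We have $|\ee(t)-T(t)|\le(2\pi e|t|/w)^w$. Under both distributions the mean of $|F-\chi|$ is therefore at most
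\[
\big(12\pi e\,\eta\sqrt{M/w}\big)^w\le2^{-w}\le\frac1{10}
\]
for large $n$. So $F$ satisfies the assumptions of Lemma~\ref{lem:grid}.

{\bf Estimation of $\|F\|_\cW$:} The power $\Phi^l$ is a sum of $M^l$ terms. Each is $\eta^l$ times a product of at most $l$ functions of single digits, all bounded by $1$. Lemma~\ref{lem:wiener}(ii) with $\varepsilon=d^{-2}$ gives
\[
\|F\|_\cW=\|T(\Phi)\|_\cW\le p_d^{w/2}(4d^2)^{w+d}H^{1/d}\sum_{l<w}\frac{(2\pi\eta M)^l}{l!}.
\]
The last sum is at most $\eta^{-w}\exp(2\pi\eta^2M)\le d^{2w}$. Since $p_d\le d^2$, we get $\|F\|_\cW\le Cd^{6w}H^{1/d}$. By \eqref{eq:M} and $\eta^2d\le1/\log d$,
\[
w\log d\le\frac{10^5\log H}{\log d}+O(1).
\]
Hence $\|F\|_\cW\le CH^{\varepsilon'_d}$ with $\varepsilon_d':=6\cdot10^5/\log d+1/d$. Lemma~\ref{lem:grid} yields
\[
\err_\alpha(P_n)\ge cH^{-\alpha-\varepsilon_d'}\ge c\,n^{-\alpha(1+\varepsilon'_d)/\kappa},
\]
which is \eqref{eq:h2}.
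\end{proof}

\begin{remark}
The supremum in $\Lambda(p)$ is attained at $\theta=1/(2p)$, see \cite{MR}, so that $\Lambda(p)=\frac1p\sum_{a<p}1/\sin\frac{(2a+1)\pi}{2p}$. The first ten terms of $\Sigma_d$ are at most
\[
0.5,\ 0.465,\ 0.428,\ 0.406,\ 0.381,\ 0.372,\ 0.360,\ 0.355,\ 0.346,\ 0.337 .
\]
Thus $\Sigma_{10}\le3.95$, and for $\alpha=1$ the exponent in \eqref{eq:h1} is below $1/2$ for all $d\ge10$.
\end{remark}

\subsection{The Sobol' and Faure sequences}

We use the description by Laurent series, see \cite[Chapter~8]{DP}. Let $p$ be the base and identify $\nu=\sum_l\nu_lp^l$ with the polynomial $\nu(t)=\sum_l\nu_lt^l\in\F_p[t]$. The digit $\xi_{i,j}$ of $\bsx_\nu$ is the coefficient of $t^{-1}$ in $\nu(t)Z_{i,j}(t)$, expanded in powers of $1/t$. The rational functions $Z_{i,j}$, which we call \emph{rows}, are as follows.

For the Faure sequence, $p\ge d$ is a prime and $Z_{i,j}=(t-i+1)^{-j}$.

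For the Sobol' sequence, $p=2$ and $\phi_1=t$, and $\phi_2=t+1$, $\phi_3=t^2+t+1,\dots$ are the primitive polynomials in order of their degrees $r_i$. Then
\[
Z_{i,(l-1)r_i+h}=y_{i,h}\,\phi_i^{-l},\qquad l\ge1,\quad1\le h\le r_i,
\]
where $y_{i,h}$ is a polynomial of degree $r_i-h$ determined by the initial direction numbers. In particular $Z_{i,lr_i}=\phi_i^{-l}$ for every choice of these numbers.

In both cases the rows are linearly independent, by the uniqueness of partial fractions. A linear combination of rows has degree at most $-m-1$ if and only if the same combination of digits vanishes modulo $p$ for all $\nu<p^m$. For $d\ge3$ put
\[
\sigma_d:=3+\sum_{i=4}^d\frac1{r_i}.
\]
Since $r_i\sim\log_2i$, we have $\sigma_d\sim d/\log_2d$.

\begin{theorem}\label{thm:sobol}
For the first $n$ points of a Sobol' sequence with $d\ge3$ and arbitrary initial direction numbers we have
\[
\err_\alpha(P_n)\ge n^{-\alpha/\sigma_d-o(1)}.
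\]
For the first $n$ points of the Faure sequence we have $\err_\alpha(P_n)\ge n^{-\alpha/d-o(1)}$.
\end{theorem}

\begin{proof}
Let $p^{m-1}<n\le p^m$, and let $q=p^a$ satisfy $\sqrt m\le q<p\sqrt m$.

{\bf Sobol' sequence:} Let $E$ be the least common multiple of $r_1,\dots,r_d$ times the least positive integer for which $\sigma_dEq>m$. Then $E=O(\sqrt m)$ and $Eq=m/\sigma_d+O(\sqrt m)$. Consider the functions
\[
\phi_i^{-l}\quad(i\in[d],\ 1\le l\le E/r_i),\qquad t\,\phi_3^{-l}\quad(1\le l\le E/2).
\]
They are linearly independent and their number is $\sigma_dE$. So a nonzero sum $Z$ of some of them has vanishing coefficients at $t^{-1},\dots,t^{-\sigma_dE+1}$. Then $Z^q\neq0$ has degree at most $-\sigma_dEq\le-m-1$.

In characteristic $2$, the function $Z^q$ is the sum of the $q$th powers of the terms of $Z$. Each $\phi_i^{-lq}$ is a row with index at most $Eq$. Repeated squaring of $t^2=t+1+\phi_3$ gives
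\[
t^q=t+a+\sum_{h<a}\phi_3^{2^h}.
\]
So $t^q\phi_3^{-lq}$ is a sum of at most $a+2$ rows with indices at most $Eq$. Therefore $P_n$ has a relation of depth at most $Eq$ and weight $O(\sqrt m\log m)$. The claim follows from Lemma~\ref{lem:relation}.

{\bf Faure sequence:} Let $E:=\lfloor m/(dq)\rfloor+1$, and expand
\[
Z:=\prod_{i=1}^d(t-i+1)^{-E}=\sum_{i=1}^d\sum_{l\le E}c_{i,l}Z_{i,l},\qquad c_{i,l}\in\F_p .
\]
Then $Z^q=\sum c_{i,l}Z_{i,lq}$ has degree $-dEq\le-m-1$. Take $N_i=H=p^{Eq}=n^{1/d+o(1)}$. The function $F:=\ee(\sum c_{i,l}\xi_{i,lq}/p)$ has mean zero on $\Gamma$ and equals $1$ at all $\widetilde\bsx_\nu$. Lemma~\ref{lem:wiener}(ii) with $\varepsilon=1/\log H$ gives $\|F\|_\cW\le\exp(O(\sqrt m\log m))=n^{o(1)}$. Now apply Lemma~\ref{lem:grid}.
\end{proof}

\subsection{Binary digital nets}

By a \emph{binary digital net} we mean a family of $n=2^m$ points $\bsx_\nu$, $\nu\in\F_2^m$, such that each binary digit $\xi_{i,j}$ is an affine function of $\nu$. This covers Sobol', Niederreiter and Niederreiter--Xing nets, polynomial lattices and interlaced nets in base $2$, with or without linear scrambling and digital shifts. Let $h_2$ be the binary entropy function and define
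\[
\gamma(s):=\min_{0<\delta\le1/2}\frac{s+2\delta}{h_2(\delta)},\qquad s>0 .
\]
The choice $\delta=s$ gives $\gamma(s)\le3/\log_2(1/s)$ for $s\le1/2$. The choice $\delta=1/17$ gives $\gamma(s)<0.4993$ for $s\le1/23$.

\begin{theorem}\label{thm:nets}
Every binary digital net with $n\ge4$ points satisfies
\[
\err_\alpha(P_n)\ge c\,n^{-\gamma(\alpha/d)}(\log n)^{-C}.
\]
\end{theorem}

\begin{proof}
We use the counting argument of the Hamming bound. Let $\delta$ attain the minimum in $\gamma(\alpha/d)$, and let $L$ be the least integer with $\binom{dL}{\lfloor\delta dL\rfloor}>2^m$. By Stirling's formula, $dL\,h_2(\delta)=m+O(\log m)$. There are only $2^m$ linear functions on $\F_2^m$. Hence two different subsets of $[d]\times[L]$ of size $\lfloor\delta dL\rfloor$ have digit sums with the same linear part. Their symmetric difference is a relation of depth at most $L$ and weight at most $w:=2\delta dL$. Since $\alpha L+w=\gamma(\alpha/d)\,m+O(\log m)$, Lemma~\ref{lem:relation} finishes the proof.
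\end{proof}

We now show that the order $1/\log d$ of the exponent is attained. Regard functions on the cube as functions on the group $\mathbb G:=\F_2^{[d]\times\N}$ of digit arrays. Its characters are the Walsh functions $\mathrm{wal}_R:=\prod_{(i,j)\in R}(-1)^{\xi_{i,j}}$ with $R$ finite. The \emph{random net} is $\bsx_\nu:=\nu_1X_1+\dots+\nu_mX_m$, where $X_1,\dots,X_m$ are independent and uniform in $\mathbb G$. Its points satisfy many linear dependencies, but the following moment bound is still available.

\begin{lemma}\label{lem:moment}
Let $0<\tau\le1$ and $n\tau^3\ge1$. Let $g\colon\mathbb G\to\R$ satisfy $\|g\|_2\le1$ and $\sup|g|\le2/\tau$, and let all its Walsh coefficients have modulus at most $\tau$. Then, for even $r$, the random net satisfies $\mathbb E\,A_n(g)^r\le C_r\tau^r$, where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
We have $\mathbb E A_n(g)^r=n^{-r}\sum\mathbb E\prod_{l\le r}g(Y_l)$, where the sum is over $(\nu^{(1)},\dots,\nu^{(r)})\in(\F_2^m)^r$ and $Y_l:=\bsx_{\nu^{(l)}}$. At most $C_rn^{r-j}$ of these tuples have rank $r-j$. Fix such a tuple and let $B\subseteq[r]$ index a basis of its span. The $Y_l$, $l\in B$, are independent and uniform. The vector of the other $j$ points equals $\sum_{l\in B}v_l\otimes Y_l$ with certain $v_l\in\F_2^j$.

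Let $B_1\subseteq B$ index a basis of the span of the $v_l$, and let $B_2:=B\setminus B_1$. Then $|B_2|\ge r-2j$. The other $j$ points are a function of $Y_{B_1}+VY_{B_2}$ for some binary matrix $V$. Averaging over $Y_{B_1}$ first we obtain
\[
\mathbb E\prod_{l\le r}g(Y_l)=\mathbb E\Big[(g_1*g_2)(VY_{B_2})\prod_{l\in B_2}g(Y_l)\Big].
\]
Here $g_1$ is a tensor power of $g$ and $g_2$ is a product of $j$ values of $g$, so $\|g_1\|_2\le1$ and $\|g_2\|_2\le(2/\tau)^j$. By the Cauchy--Schwarz inequality, the Walsh coefficients of $g_1*g_2$ have total modulus at most $(2/\tau)^j$. Replacing $g_1*g_2$ by a single character turns the expectation into a product of $|B_2|$ Walsh coefficients of $g$. So its modulus is at most $(2/\tau)^j\tau^{r-2j}$, and
\[
\mathbb E A_n(g)^r\le C_r\tau^r\sum_{j=0}^r\Big(\frac2{n\tau^3}\Big)^j .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:best}
With probability tending to $1$ as $m\to\infty$, the random net satisfies
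\[
D_\alpha(P_n)\le C\,D_{\mathcal C}(P_n)\le C\,n^{-1/(11\log_2d)}.
\]
\end{theorem}

\begin{proof}
Put $L:=\lfloor m/(10\log_2d)\rfloor$ and $\tau:=2^{-L}$, so that $n\tau^3\ge1$. Call $R\neq\emptyset$ \emph{large} if $|\int_K\mathrm{wal}_R|>\tau$ for some $K\in\mathcal C$.

{\bf Number of large sets:} Let $(i,j)\in R$ with $j$ maximal. A line parallel to the $i$th axis meets $K$ in an interval, so $|\int_K\mathrm{wal}_R|\le2^{1-j}$. Hence a large $R$ lies in $[d]\times[L]$.

For any $\bsk\in\R^d$ the independence of the digits gives
\[
\Big|\int\ee(\bsk\cdot\bsx)\,\mathrm{wal}_R(\bsx)\,\rd\bsx\Big|=\prod_{(i,j)\in R}|\sin(\pi k_i2^{-j})|\prod_{(i,j)\notin R}|\cos(\pi k_i2^{-j})| .
\]
Choose at least half of the elements of $R$ such that their $j$ have the same parity, and pair each with $(i,j+1)$. The pairs are disjoint. Each contributes at most
\[
\max_\theta\,|\sin2\theta|\max\{|\sin\theta|,|\cos\theta|\}=\frac4{3\sqrt3}<2^{-1/3}.
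\]
So the product is at most $2^{-|R|/6}$.

The function $\mathbf 1_K$ is a product of $d+1$ indicator functions of bounded intervals, composed with normalized linear forms. Convolve each of them with the uniform density on an interval of length $c\tau$. For small $c$ this changes $\mathbf 1_K$ by at most $\tau/2$ in $L_1$. The Fourier transform of each smoothed factor has $L_1(\R)$-norm $O(L)$. Thus a large $R$ satisfies $\tau/2\le CL^{d+1}2^{-|R|/6}$, and $|R|\le7L$ for large $m$. The number of large sets is therefore at most
\[
\sum_{l\le7L}\binom{dL}l\le d^{7L}\Big(1+\frac1d\Big)^{dL}\le d^{9L}\le n^{9/10}.
\]

{\bf Estimation of the discrepancy:} A fixed $R\ne\emptyset$ is a relation with probability $1/n$, and otherwise $A_n(\mathrm{wal}_R)=0$. So, with probability at least $1-n^{-1/10}$, we have $A_n(\mathrm{wal}_R)=0$ for all large $R$.

For $K\in\mathcal C$ let $g_K$ be $\mathbf 1_K-\int\mathbf 1_K$ with all Walsh terms removed whose coefficients exceed $\tau$ in modulus. On the event above, $A_n(\mathbf 1_K)-\int\mathbf 1_K=A_n(g_K)$ for all $K$. By Parseval's identity the removed coefficients have total modulus at most $1/\tau$. Hence Lemma~\ref{lem:moment} applies, and for every $\varepsilon>0$
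\[
\mathbb P\big(|A_n(g_K)|>\tau n^\varepsilon\big)\le C_rn^{-\varepsilon r}.
\]
By rounding the parameters to multiples of $1/n$ we find $n^{O(1)}$ sets in $\mathcal C$ such that every $K\in\mathcal C$ lies between two of them whose volumes differ by $O(1/n)$. A union bound with a large fixed $r$ gives $D_{\mathcal C}(P_n)\le\tau n^\varepsilon+O(1/n)$ with probability tending to $1$. For small $\varepsilon$ this is the claim, by Theorem~\ref{thm:upper}.
\end{proof}

Theorems~\ref{thm:nets} and~\ref{thm:best} show that, for $\alpha\le\sqrt d$, the optimal exponent among binary digital nets lies between two absolute multiples of $1/\log d$.

\section{Illustrating Example}\label{sec:ex}

Let $d=3$ and let $P_n$ be the first $n$ Sobol' points. We consider the Dirichlet example of \cite{DRZ} on a rescaled simplex. Fix $\alpha_1,\alpha_2,\alpha_3\ge1$ and $\alpha\in\{1,2,3\}$. For $\bsa\in(1,\infty)^3$ put
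\[
u_\bsa(\bsx):=u_0(\bsx)\,(1-\bsa\cdot\bsx)_+^{\alpha-1},\qquad u_0(\bsx):=\prod_{i=1}^3x_i^{\alpha_i-1},\qquad f(\bsx):=x_1x_2x_3 .
\]
Both $u_0$ and $fu_0$ are mixtures of indicator functions of boxes. So the proof of Theorem~\ref{thm:upper} bounds the error by $n^{-\alpha/3+o(1)}$ for each $\bsa$. We show that this exponent is exact for generic fixed $\bsa$.

Over $\F_2$ one has the identity
\[
Z:=\frac1t+\frac1{t^2}+\frac1{t+1}+\frac1{(t+1)^2}+\frac1{\phi_3}=\frac1{t^2(t+1)^2\phi_3}.
\]
Let $q$ be a power of $2$ and $n=2^{6q-1}$. Since $Z^q$ has degree $-6q$, all points of $P_n$ satisfy
\begin{equation}\label{eq:five}
\xi_{1,q}+\xi_{1,2q}+\xi_{2,q}+\xi_{2,2q}+\xi_{3,2q}\equiv0\pmod2 .
\end{equation}
The next lemma shows that this relation is visible in a dense set of directions and in every part of the cube.

\begin{lemma}\label{lem:limit}
Let $\bsm$ be a vector of three odd positive integers, and let $\bsk:=2^{2q-1}\bsm+2^{q-1}(1,1,0)$. For every continuous $\varphi$ on $[0,1]^3$, as $q\to\infty$,
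\[
\frac1n\sum_\nu\varphi(\bsx_\nu)\,\ee(\bsk\cdot\bsx_\nu)\longrightarrow\frac{(2\mathrm i/\pi)^5}{m_1m_2m_3}\int\varphi .
\]
\end{lemma}

\begin{proof}
Fix $B\in\N$ and let $q>5B$. Consider the digits $(i,j)$ with $j\le B$ or $2q\le j<2q+B$, and for $i\in\{1,2\}$ also those with $q\le j<q+B$. We claim that \eqref{eq:five} is the only relation among them.

Let $Y\neq0$ be the sum of the rows of such a relation. Its degree is at most $-6q$, and its denominator divides $t^{2q+B}(t+1)^{2q+B}\phi_3^{q+B}$. Hence
\[
Y/Z^q=g\,(t(t+1)\phi_3)^{-B}
\]
with a polynomial $g$ of degree at most $4B$. Now expand at $t=0$. There $Z^{-q}=t^{2q}(1+O(t^q))$ and $Y=t^{-2q}h(1/t)+O(t^{-q-B})$, with a polynomial $h$ of degree less than $B$. So $Y/Z^q-h(1/t)$ vanishes at $0$ to order at least $q-B>4B$. Its numerator has degree at most $4B$, and thus it is zero. Therefore $Y/Z^q$ has no pole except possibly at $0$. By the same argument at $t=1$ it has no pole except possibly at $1$. It is then constant, so $Y=Z^q$, which proves the claim.

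These digits are thus uniformly distributed, subject only to \eqref{eq:five}. Put $z_i:=\{2^{2q-1}x_i\}$ for $i\le3$, $z_4:=\{2^{q-1}x_1\}$ and $z_5:=\{2^{q-1}x_2\}$. Since $B$ was arbitrary, the empirical distribution of $(\bsx,\bsz)$ converges weakly to the distribution on $[0,1]^8$ with density $1+\prod_{l\le5}\mathrm{sgn}(\frac12-z_l)$. It remains to note that
\[
\ee(\bsk\cdot\bsx)=\ee(m_1z_1+m_2z_2+m_3z_3+z_4+z_5)
\]
and that $\int_0^1\mathrm{sgn}(\frac12-z)\,\ee(mz)\,\rd z=2\mathrm i/(\pi m)$ for odd $m$.
\end{proof}

\begin{theorem}
For all $\bsa$ in a dense $G_\delta$ subset of $(1,\infty)^3$ there are infinitely many $n$ with
\begin{equation}\label{eq:fixed}
|S(f,u_\bsa)-Q_n(f,u_\bsa)|>\frac{n^{-\alpha/3}}{\log n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal O\subset(1,\infty)^3$ be open and nonempty. By Baire's theorem it suffices to find arbitrarily large $n$ such that \eqref{eq:fixed} holds on a nonempty open subset of $\mathcal O$. In this proof constants may depend on $\mathcal O$ and on the $\alpha_i$.

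Choose $\bsm$ as in Lemma~\ref{lem:limit} and a nondegenerate compact interval $J\subset(0,\infty)$ such that $\bsm/b\in\mathcal O$ for $b\in J$. Put $\omega:=2^{2q-1}$ and $\bsv:=\bsk/\omega$. Then $\bsv\to\bsm$, so $\bsv/b\in\mathcal O$ for all $b\in J$ and large $q$. By scaling, $S(f,u_{\bsv/b})$ equals $S_\bsv(b):=\kappa b^3/(v_1v_2v_3)$ with a constant $\kappa$. Define
\[
E(b):=\frac1n\sum_\nu\big(f(\bsx_\nu)-S_\bsv(b)\big)\,u_0(\bsx_\nu)\,(b-\bsv\cdot\bsx_\nu)_+^{\alpha-1}.
\]
If $E(b)\neq0$, then $Q_n(f,u_{\bsv/b})$ is defined and its error is at least $c|E(b)|$.

For smooth $\Psi$ with compact support, integration by parts gives
\[
\int_\R\Psi(b)(b-s)_+^{\alpha-1}\ee(\omega b)\,\rd b=\frac{(\alpha-1)!}{(-2\pi\mathrm i\omega)^\alpha}\,\Psi(s)\,\ee(\omega s)+O(\omega^{-\alpha-1}),
\]
uniformly for bounded $s$. Fix a smooth $\psi\ge0$, $\psi\not\equiv0$, with support in $J$. Apply the formula with $\Psi(b)=\psi(b)(f(\bsx_\nu)-S_\bsv(b))$ and $s=\bsv\cdot\bsx_\nu$; the derivatives of $\Psi$ are bounded uniformly in $\nu$ and $q$. Since $\bsv\to\bsm$, Lemma~\ref{lem:limit} shows that $\omega^\alpha\int_\R\psi(b)\ee(\omega b)E(b)\,\rd b$ converges to a nonzero multiple of
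\begin{equation}\label{eq:facet}
\int\psi(\bsm\cdot\bsx)\,\big(f(\bsx)-S_\bsm(\bsm\cdot\bsx)\big)\,u_0(\bsx)\,\rd\bsx .
\end{equation}

This integral is positive. Indeed, let $b\in J$ and write a random point with density proportional to $u_{\bsm/b}$ as $\tau\bsy$, where $0<\tau<1$ and $\bsm\cdot\bsy=b$. By homogeneity $\tau$ and $\bsy$ are independent, and the density of $\bsy$ on this facet is proportional to $u_0$. Hence $S_\bsm(b)=\mathbb E\tau^3\cdot\mathbb Ef(\bsy)<\mathbb Ef(\bsy)$. So every facet with $\psi(b)>0$ contributes a positive amount to \eqref{eq:facet}.

It follows that, for all large $q$, we have $|E(b)|\ge c\,\omega^{-\alpha}\ge c\,n^{-\alpha/3}$ on a subset of $J$ of positive measure. Choose such a $b$ for which no point of $P_n$ lies on the plane $\bsv\cdot\bsx=b$. Then the error is continuous in $\bsa$ at $\bsv/b$. For large $q$, inequality \eqref{eq:fixed} thus holds in a neighborhood of $\bsv/b$.
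\end{proof}

For $\alpha_1=\alpha_2=\alpha_3=\alpha=1$ we obtain fixed tetrahedra, arbitrarily close to the standard one, on which Sobol' points converge more slowly than Monte Carlo. The cases $\alpha=1$ and $\alpha=2$ show that the condition $\alpha\ge d$ of \cite{DRZ} cannot be lowered for these densities.

Three questions remain open. Our results make no claim about the standard simplex itself. For the Halton sequence and fixed $\alpha$, the two exponents in \eqref{eq:main} differ by a factor which tends to $2$. For the Sobol' sequence they differ by the factor $d/\sigma_d\sim\log_2d$.

\end{document}
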